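\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\BL}{d_{\rm BL}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}

\title[Noisy training at proportional depth]{Deep nonlinear networks with depth proportional to width reach their Bayesian posterior in bounded time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{68T07, 60J60, 60F17.}

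\begin{document}

\begin{abstract}
We study gradient descent with weight decay and Gaussian noise on fully connected nonlinear networks whose depth is proportional to their width, including shaped ReLU networks. At any fixed positive temperature, we prove that the law of the weights approaches the Bayesian posterior in total variation within a training time that does not depend on the width, the depth, the input dimension or the number of samples. For bounded losses the $\chi^2$-divergence decays like $1/t$ up to a logarithm, and this rate is optimal.

We also identify the limit of the training dynamics and show that it is attained uniformly in time. The limit learns features. As the temperature vanishes it fits arbitrary labels, and it selects the limit network conditioned on interpolating the data. The main tool is a sharp noise sensitivity estimate for deep networks.
\end{abstract}

\maketitle

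\section{Introduction}

A scaling limit of neural network training is most useful when it can be followed until training ends. Chizat, Colombo, Fern\'andez-Real and Figalli~\cite{CCFF} achieved this for wide linear networks under the Maximal Update Parameterization ($\mu$P) of~\cite{YH}. They constructed the limit dynamics, proved that it converges, and identified the minimizer that it selects. They left the corresponding questions open for nonlinear networks.

We consider these questions when the depth $L$ grows in proportion to the width $m$. In this regime the depth-corrected version of $\mu$P found in~\cite[Table~1]{CN} agrees, up to constants, with the neural tangent parameterization with learning rate $1/L$. The tangent kernel is no longer deterministic, and it moves during training~\cite{HN}. Two static objects are well studied. At initialization, networks with suitably shaped activations are described by a stochastic differential equation in the depth variable~\cite{LNR}. Trained networks are modelled by the Bayesian posterior~\cite{HZ,HZ2,BLR,HJ}. We know of no published result that connects the two, and this raises three questions:
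\begin{itemize}
\item Does training reach the posterior, and how long does it take?
\item Is there a limit dynamics that describes large networks at all times?
\item Does this dynamics fit the data, and which predictor does it select?
\end{itemize}

We answer them for gradient descent with weight decay and Gaussian noise of any fixed intensity. The difficulty is that, on the time scale on which the predictor evolves, each weight moves by only $L^{-1/2}$. The spectral gap of the dynamics is $O(1/L)$, so Poincar\'e and log-Sobolev inequalities give nothing in the limit. We prove instead that a perturbation of size $\sqrt{t/L}$ of every weight decorrelates all Lipschitz functions of the outputs, up to an error $1/t$. The prior and the posterior differ by such a function, and this forces convergence in bounded time.

Noise is essential to our proofs, and the constants are at least exponential in the inverse temperature. We do not settle the long-time behavior of noiseless training, nor the nonlinear problem of~\cite{CCFF} at fixed depth.

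\subsection{Related work and other limits}
Shaped activations were introduced in~\cite{DKS}. The covariance equation below is that of Li, Nica and Roy~\cite{LNR}, with one more term that accounts for correlated copies of the weights. Posteriors at large depth and width were computed in~\cite{HZ,BLR} for linear networks and studied in~\cite{HZ2,HJ} for shaped ones. For infinite-depth training limits of residual networks, see~\cite{CCM} and the references therein.

For two-layer networks, width-independent convergence rates for noisy training were proved in~\cite{Ch,NWS}, also with constants exponential in the inverse temperature. At fixed depth and in the kernel regime, the passage from gradient descent to the posterior is described in~\cite{ALS}. The work~\cite{Ts} bounds the loss of noisy training by a change of measure that preserves properties of the initialization. We use a domination of this kind in Section~\ref{sec:limit}.

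Noise sensitivity goes back to~\cite{BKS}, and was studied for Boolean networks in~\cite{JSZ}. We transfer it to the training dynamics with the variational formula for resolvents, as in~\cite{KV}, and a comparison in the spirit of~\cite{HS}. The gradient-free scheme that describes our limit combines the proposals of~\cite{CRSW} with the square-root weights of~\cite{Za}; see~\cite{Wh} for its relation to neuroevolution. The use of Girsanov's theorem to control discretization errors follows~\cite{Da}.

\subsection{Organization of the paper}
Section~\ref{sec:results} contains the setting and the main statements. The noise sensitivity estimate is proved in Section~\ref{sec:noise}, and convergence to the posterior in Section~\ref{sec:main}. In Section~\ref{sec:limit} we construct the limit dynamics. Section~\ref{sec:prop} treats global convergence, the selection principle and feature learning.

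\section{Presentation of the main results}\label{sec:results}

\subsection{Setting}
Let $\theta=(W_1,\dots,W_{L+1})$, with $W_1\in\R^{m\times d}$, $W_2,\dots,W_L\in\R^{m\times m}$ and $W_{L+1}\in\R^{1\times m}$. The network is
\[
h_0(x)=x,\qquad h_\ell(x)=m^{-1/2}\phi\big(W_\ell h_{\ell-1}(x)\big),\qquad f(x)=W_{L+1}h_L(x).
\]
The weights are initialized with the standard Gaussian measure $\gamma$. We fix a constant $K\ge1$ and assume throughout that $\phi=o+e$, with $o$ odd, $e$ even, and
\begin{equation}\label{A}
\Lip(o)\le 1+K/L,\qquad \Lip(e)\le K/\sqrt L,\qquad e(0)=0.
\end{equation}
This holds for instance for $\phi(z)=s\tanh(z/s)$, with any $s>0$. To pass to the limit we use the particular form
\begin{equation}\label{B}
\phi(z)=z+L^{-1/2}\psi_e(z)+L^{-1}\psi_o(z),
\end{equation}
where $\psi_e$ is even, $\psi_o$ is odd, and both are $K$-Lipschitz and vanish at $0$. The \emph{shaped ReLU} is the case $\psi_e(z)=c|z|$, $\psi_o(z)=-c^2z/2$.

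The data are $(x_a,y_a)_{1\le a\le P}$, with $|x_a|=1$. The loss $\cL(\cdot,y_a)$ is nonnegative, has a $K$-Lipschitz derivative, and satisfies $\cL(0,y_a)\le K$. For an inverse temperature $\beta>0$, set
\[
R(\theta)=\frac1P\sum_{a=1}^P\cL(f(x_a),y_a),\qquad H=\beta R,\qquad \pi=\frac1Ze^{-H}\gamma .
\]
The probability measure $\pi$ is the Bayesian posterior. Note that $Z\le1$. We train all layers by
\begin{equation}\label{lang}
d\theta_t=-\frac1L\big(\theta_t+\nabla H(\theta_t)\big)\,dt+\sqrt{2/L}\,dB_t,\qquad\theta_0\sim\gamma,
\end{equation}
and denote by $\mu_t$ the law of $\theta_t$. Since $H$ is locally Lipschitz and $\pi$ is finite, \eqref{lang} has a unique weak solution, which does not explode and is reversible for $\pi$; see~\cite{FOT}. The corresponding noisy gradient descent with step $\eta$ is
\begin{equation}\label{gd}
\theta^{\kappa+1}=\varrho\,\theta^\kappa-(1-\varrho)\nabla H(\theta^\kappa)+\sqrt{1-\varrho^2}\,\xi^\kappa,\qquad\varrho=e^{-\eta/L},
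\end{equation}
where $\theta^0$ and the $\xi^\kappa$ are independent with law $\gamma$.

\subsection{Limit dynamics}\label{ssec:limit}
We describe the limit through an algorithm that only evaluates the network. Fix $\delta,\eta>0$ and $N\ge1$, and let $w=\delta+e^{-H/2}$. Consider the rooted $N$-ary tree with edges of length $\eta$. Give the root weights of law $\gamma$, and obtain the weights of each child from those of its parent by an independent step of~\eqref{gd} with $H=0$. The \emph{selection scheme} starts at the root and moves at each step to one of the $N$ children, chosen with probability proportional to $w$.

Assume~\eqref{B}, and let $L\to\infty$ with $L/m\to\tau\in[0,\infty)$. The networks on the tree then converge to the following \emph{limit field} (Proposition~\ref{prop:field}). Take finitely many pairs $(v_i,\mathsf x_i)_{i\le n}$ of vertices and inputs, and let $\Delta_{ij}$ be the distance between $v_i$ and $v_j$. On positive definite matrices, solve
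\begin{equation}\label{sde}
\begin{gathered}
dV=\mathsf b(V)\,ds+\sqrt{\tau/2}\;V^{1/2}(d\mathsf B+d\mathsf B^\top)V^{1/2},\qquad V(0)=(\mathsf x_i\cdot\mathsf x_j)_{ij}+\eps I,\\
\mathsf b_{ij}(V)=-\Delta_{ij}V_{ij}+\E\big[\psi_e(z_i)\psi_e(z_j)+z_i\psi_o(z_j)+\psi_o(z_i)z_j\big].
\end{gathered}
\end{equation}
Here $z\sim\mathcal N(0,V)$, and $\mathsf B$ is a matrix of independent Brownian motions. In the limit field, the Gram matrix $V$ of the last hidden layers is the limit in law of $V(1)$ as $\eps\downarrow0$. Given $V$, the outputs have law $\mathcal N(0,V)$.

Since $w$ depends only on the outputs, the selection scheme can be run on the limit field. The limit dynamics is obtained from it by letting $N\to\infty$, then $\eta\to0$, then $\delta\to0$.

\subsection{Main statements}
We write $\TV$ and $\BL$ for the total variation and bounded-Lipschitz distances, and
\[
\Lambda:=\Big(1+\frac Lm\Big)\Big(1+\frac{PL}m\Big).
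\]

\begin{thm}[Convergence in bounded time]\label{thm:main}
Assume~\eqref{A}.
\begin{enumerate}[(a)]
\item For every $\tau<\infty$ there is a function $\omega$, depending only on $K,\beta,\tau$, such that $\omega(t)\to0$ as $t\to\infty$ and
\[
\TV(\mu_t,\pi)\le\omega(t)
\]
for all $m,L$ with $L\le\tau m$, all $d,P$, and all data.
\item If $\cL\le K$, there is $C=C(K,\beta)$ such that, for all $m,L,d,P$ and $t>0$,
\[
t\,\chi^2(\mu_t|\pi)\le\int_0^t\chi^2(\mu_s|\pi)\,ds\le C\Lambda\log(2+t).
\]
\item The integral bound in {\rm(b)} is sharp in $t$. Take the shaped ReLU, $P=1$ and $\cL=1-e^{-f^2}$, and let $L/m\to\tau\in(0,\infty)$. Then there is $c>0$ such that the integral is at least $c\log t$ for all large $L$ and all $2\le t\le L$.
\end{enumerate}
\end{thm}

For the next statements we fix the data and a finite set $\cX\subset\R^d$ containing the training inputs. We observe the predictor and the feature kernel,
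\[
\cO(\theta)=\big((f(x))_{x\in\cX},\ (h_L(x)\cdot h_L(x'))_{x,x'\in\cX}\big).
\]
Let $\gamma^\infty$ be the law of the corresponding pair $(f,V)$ at one vertex of the limit field, and let $\pi^\infty_\beta$ be the probability measure proportional to $e^{-\beta R}\gamma^\infty$.

\begin{thm}[Proportional limit]\label{thm:limit}
Assume~\eqref{B}, and let $L\to\infty$ with $L/m\to\tau\in[0,\infty)$. The finite-dimensional distributions of $(\cO(\theta_t))_{t\ge0}$ converge to those of a process $(\cO^\infty_t)_{t\ge0}$. Their $\BL$-distance to those of the selection scheme on the limit field vanishes after taking successively the upper limits $N\to\infty$, $\eta\to0$, $\delta\to0$. Moreover,
\[
\sup_{t\ge0}\BL\big(\mathrm{Law}(\cO(\theta_t)),\mathrm{Law}(\cO_t^\infty)\big)\to0,
\]
and the law of $\cO^\infty_t$ converges to $\pi^\infty_\beta$ in total variation as $t\to\infty$.
\end{thm}

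Denote by $V_{\rm tr}$ the block of $V$ indexed by the training inputs, and let $y=(y_a)_a$.

\begin{thm}[Global convergence and selection]\label{thm:select}
In the setting of Theorem~\ref{thm:limit}, take the square loss $\frac12|f-y|^2$. Assume either that the $x_a$ are linearly independent, or that $\psi_e\not\equiv0$ and $x_a\ne\pm x_b$ for $a\ne b$. Then, for arbitrary labels:
\begin{enumerate}[(a)]
\item $\int R\,d\pi_\beta^\infty\le C/\beta$ for $\beta\ge P$, with $C$ independent of $\beta$.
\item As $\beta\to\infty$, $\pi^\infty_\beta$ converges weakly to the following law. The kernel $V$ has its initial law reweighted by
\[
(\det V_{\rm tr})^{-1/2}\exp\big(-\tfrac12y^\top V_{\rm tr}^{-1}y\big).
\]
Given $V$, the predictor is $\mathcal N(0,V)$ conditioned on $f(x_a)=y_a$ for all $a$.
\item For every $\beta>0$, the laws of $V$ under $\gamma^\infty$ and $\pi_\beta^\infty$ differ if and only if $\tau>0$.
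\end{enumerate}
\end{thm}

A few comments are in order.
\begin{enumerate}[(i)]
\item Theorem~\ref{thm:main} concerns the law of all the weights, so it covers every test input and every hidden layer. For a bounded loss, testing with a single weight shows that the spectral gap is at most $e^{\beta K}/L$.
\item Bounded time means a bounded number of steps (Proposition~\ref{prop:approx}). In the setting of Theorem~\ref{thm:select}, for each $\eps>0$ there are $\beta,\eta,\kappa$ such that~\eqref{gd} satisfies $\PP(R(\theta^\kappa)>\eps)\le\eps$ for all large $L$. The same proposition shows that a bounded number of forward passes can replace backpropagation.
\item For $\phi(z)=z$, the mean predictor in Theorem~\ref{thm:select}(b) is the interpolant of minimal $\ell_2$-norm, which is the one selected in~\cite{CCFF}. Indeed, if $x$ is orthogonal to the data, a reflection of $W_1$ changes the sign of $f(x)$ and preserves $\pi$.
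\end{enumerate}

\section{Noise sensitivity of deep networks}\label{sec:noise}

\subsection{Notation}
We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the norm of $L^2(\gamma)$. For an array $(v_a)_{a\le P}$ of numbers or vectors, $|v|_P^2:=P^{-1}\sum_a|v_a|^2$. Since $|\cL'|^2\le2K\cL$, the function $\sqrt R$ is $\sqrt K$-Lipschitz in the outputs for $|\cdot|_P$.

Set $D=L^{-1/2}\nabla$, $\cE(u)=\int|Du|^2d\gamma$ and $\cE_\pi(u)=\int|Du|^2d\pi$. The semigroup $S_t$ of~\eqref{lang} has Dirichlet form $\cE_\pi$. For $H=0$ it is the Ornstein--Uhlenbeck semigroup $Q_tu(\theta)=\E[u(\theta^*)|\theta]$, where
\[
\theta^*=\rho\,\theta+\sqrt{1-\rho^2}\,\tilde\theta,\qquad\rho=e^{-t/L},
\]
and $\theta,\tilde\theta\sim\gamma$ are independent. A star denotes evaluation at $\theta^*$. The operator $Q_t$ multiplies Hermite polynomials of degree $k$ by $\rho^k$. By the spectral theorem,
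\begin{equation}\label{spec}
\|u-Q_tu\|^2\le\E|u-u^*|^2\le2t\,\cE(u),\qquad\cE(Q_tu)\le\|u\|^2/t,
\end{equation}
and $\E|u-u^*|^2$ is increasing in $t$ and equivalent to $2t\,\cE(u)$ as $t\to0$. The same facts hold for $S_t$ in $L^2(\pi)$.

\subsection{Propagation through the layers}

\begin{lem}\label{lem:basic}
Assume~\eqref{A} and let $|x|=1$. The following hold with $C=C(K)$.
\begin{enumerate}[(i)]
\item If the layers above $\ell$ are fed with two deterministic vectors $h,\hat h$, the resulting features and outputs differ by at most $C|h-\hat h|$ in $L^2$. In particular $\|h_\ell(x)\|+\|f(x)\|\le C$.
\item $\E|h_\ell(x)-h_\ell^*(x)|^2+\E|f(x)-f^*(x)|^2\le Ct$. Hence $\cE(h_L(x))+\cE(f(x))\le C$.
\item If $\sigma_\ell$ changes the sign of $W_\ell$, then $\|f(x)\circ\sigma_\ell+f(x)\|^2\le C(L+1-\ell)/L$.
\item If $L\le\tau m$, each moment of $|h_\ell(x)|$ and $f(x)$ is bounded in terms of $K$ and $\tau$.
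\end{enumerate}
For other inputs the same holds, with constants that also depend on $|x|$.
\end{lem}

\begin{proof}
Odd and even functions of a centered Gaussian pair $(z,\hat z)$ are orthogonal. Therefore
\[
\E|\phi(z)-\phi(\hat z)|^2=\E|o(z)-o(\hat z)|^2+\E|e(z)-e(\hat z)|^2\le(1+C/L)\,\E|z-\hat z|^2 .
\]
Iterating gives (i). It also gives (ii), because an entry of $Wh-W^*h^*$ has conditional variance at most $|h-h^*|^2+\frac tL(|h|^2+|h^*|^2)$.

For (iii), note that $\phi(-z)=-(o-e)(z)$. Thus $-f\circ\sigma_\ell$ is the network with activation $o-e$ in layers $\ell,\dots,L$. It suffices to iterate over these layers the bound
\[
\E|\phi(z)-(o-e)(\hat z)|^2\le(1+C/L)\,\E|z-\hat z|^2+(C/L)\,\E(z^2+\hat z^2).
\]

Finally, let $Y$ be the average of $m$ i.i.d.\ nonnegative variables with mean at most $(1+C/L)v$ and $q$-th moment at most $C_qv^q$, where $q\in\mathbb N$. In the expansion of $Y^q$, a fraction at most $q^2/m$ of the terms has a repeated index. If $L\le\tau m$, this gives
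\begin{equation}\label{mom}
\E Y^q\le(1+C_q'/L)\,v^q.
\end{equation}
Applying this conditionally to $Y=|h_\ell|^2$ and $v=|h_{\ell-1}|^2$ proves (iv).
\end{proof}

The next lemma is used only for Theorem~\ref{thm:main}(c) and in Section~\ref{sec:limit}.

\begin{lem}\label{lem:grad}
Assume~\eqref{B}, $L\le\tau m$, $|x|=1$, and $L$ large. Let $\dot h_\ell$ be the derivative of $h_\ell(x)$ in the direction $L^{-1/2}\xi$, where $\xi\sim\gamma$ is independent of $\theta,\theta^*$. Then, uniformly in $m,d,x$ and $\ell$:
\begin{enumerate}[(i)]
\item $\E|\dot h_\ell|^{2q}\le C_q(\ell/L)^q$ and $\E|Df(x)|^{2q}\le C_q$ for all $q\in\mathbb N$;
\item $\log|h_\ell(x)|$ is tight as $L\to\infty$;
\item $\lim_{t\to0}\limsup_{L\to\infty}\E|Df(x)-(Df(x))^*|^2=0$.
\end{enumerate}
\end{lem}

\begin{proof}
For large $L$ the map $\phi$ is bi-Lipschitz. Almost surely, no $h_\ell$ vanishes and the chain rule applies:
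\[
\dot h_\ell=m^{-1/2}\phi'(z)\dot z,\qquad z=W_\ell h_{\ell-1},\qquad\dot z=W_\ell\dot h_{\ell-1}+L^{-1/2}\xi_\ell h_{\ell-1}.
\]
By parity, each entry satisfies $\E[\phi'(z)^2\dot z^2]\le(1+C/L)\E\dot z^2$ given the lower layers. Now (i) follows from~\eqref{mom} with $v=|\dot h_{\ell-1}|^2+|h_{\ell-1}|^2/L$, Minkowski's inequality, and $\dot f=Df\cdot\xi$.

Let $Y_\ell=|h_\ell|^2/|h_{\ell-1}|^2$. Given the lower layers, $Y_\ell-1$ has first and second moments $O(1/L)$ and fourth moment $O(1/L^2)$. With probability $1-O(1/L)$ all the $Y_\ell$ exceed $1/2$, and then $|\log Y_\ell-(Y_\ell-1)|\le(Y_\ell-1)^2$. Summing proves (ii).

Separating odd and even parts once more, we find for each entry
\begin{multline*}
\E|\phi'(z)\dot z-\phi'(z^*)\dot z^*|^2\le(1+C/L)\,\E|\dot z-\dot z^*|^2\\
+\frac CL\sum_{\psi\in\{\psi_e,\psi_o\}}\E\big[|\psi'(z)-\psi'(z^*)|^2\dot z^2\big].
\end{multline*}
By (i) and Lemma~\ref{lem:basic}(ii), $\E|\dot z-\dot z^*|^2\le\E|\dot h_{\ell-1}-\dot h^*_{\ell-1}|^2+Ct/L$ and $\E|z-z^*|^2\le Ct$. By (ii), the conditional densities of $z$ and $z^*$ are bounded outside an event of small probability. Approximating $\psi'$ in $L^1_{\rm loc}$ by bounded continuous functions, we see that $\psi'(z)-\psi'(z^*)\to0$ in probability as $L\to\infty$ and then $t\to0$, uniformly in $\ell$. Since $\E\dot z^4\le C$, the last term of the display is $o(1/L)$. Iterating up to the output gives (iii).
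\end{proof}

\subsection{The covariance estimate}

\begin{prop}[Noise sensitivity]\label{prop:noise}
Assume~\eqref{A}. Let $F=\Phi(f(x_1),\dots,f(x_P))$, where $\Phi$ is $1$-Lipschitz for $|\cdot|_P$. For all $m,L,d,P$ and $t>0$,
\[
\Cov(F,F^*)\le C(K)\,\Lambda/t.
\]
\end{prop}

\begin{proof}
The odd and even parts of $\Phi$ give functions of opposite parity in $W_{L+1}$, and $Q_t$ preserves this parity. We may therefore treat them separately. There are five steps.

\medskip\noindent\textbf{Step 1: Odd functions.}
Let $\Phi$ be odd, and let $\nu_k$ be the squared norm of the projection of $F$ on polynomials of degree at most $k$. A Hermite monomial of such a degree is invariant under all but at most $k$ of the maps $\sigma_\ell$. Hence, for $2k\le L$, Lemma~\ref{lem:basic}(iii) gives
\[
k\,\nu_k\le\sum_{\ell=L-2k+1}^L\Big\|\frac{F+F\circ\sigma_\ell}2\Big\|^2\le\frac{Ck^2}L.
\]
Since $\|F\|\le C$, we have $\nu_k\le Ck/L$ for every $k$. Using $\rho/(1-\rho)\le L/t$, we obtain $\Cov(F,F^*)=(1-\rho)\sum_k\rho^k\nu_k\le C/t$.

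From now on $\Phi$ is even.

\medskip\noindent\textbf{Step 2: The two feature spaces separate.}
Let $X_\ell$ be the matrix with columns $h_\ell(x_a)$, and let $\Pi_\ell$ be the orthogonal projection on their span. We claim that $q_\ell:=\E|\Pi_\ell X_\ell^*|_P^2$ satisfies
\begin{equation}\label{overlap}
\rho^2q_\ell\le C\rho^{2\ell+2}+\frac Ct\Big(1+\frac{PL}m\Big).
\end{equation}
Condition on the layers below $\ell$ in both networks, and let $h^*$ be a column of $X^*_{\ell-1}$. Write $W_\ell^*h^*=\zeta+\zeta'$ with $\zeta=\rho W_\ell\Pi_{\ell-1}h^*$. The vector $\zeta'$ is independent of $W_\ell\Pi_{\ell-1}$, and its entries are i.i.d.\ centered Gaussians of variance at most $|h^*|^2$. The projection $\Pi_\ell$ is a function of $W_\ell\Pi_{\ell-1}$ and has rank at most $P$. Set $\bar\phi(s)=\E\phi(s+\zeta_1')$. Splitting $\phi(\zeta+\zeta')$ into its mean and its fluctuation with respect to $\zeta'$, we get
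\[
\frac1m\E|\Pi_\ell\phi(\zeta+\zeta')|^2\le\E\bar\phi(\zeta_1)^2+\frac{CP}m|h^*|^2.
\]
The odd part of $\bar\phi$ is $(1+K/L)$-Lipschitz. By Jensen's inequality, the even part contributes at most $K^2|h^*|^2/L$. Thus
\[
q_\ell\le(1+K/L)^2\rho^2q_{\ell-1}+C(1/L+P/m).
\]
Since $q_0=1$ and $\rho^2/(1-\rho^2)\le L/(2t)$, this proves~\eqref{overlap}.

\medskip\noindent\textbf{Step 3: A martingale along the depth.}
For $1\le\ell\le L$, let $u_\ell(X)$ be the expectation of $F$ when the layers above $\ell$ are fed with the columns of $X$. This function is invariant under $X\mapsto OX$ for orthogonal $O$. By Lemma~\ref{lem:basic}(i), it is $C$-Lipschitz for $|\cdot|_P$.

Put $G_\ell=u_\ell(X_\ell)$ and $G_{L+1}=F$. Both $(G_\ell)$ and $(G_\ell^*)$ are martingales for the filtration generated by the pairs $(W_\ell,W_\ell^*)$. Hence
\[
\Cov(F,F^*)=\sum_{\ell=1}^{L+1}\E\big[\Cov(G_\ell,G_\ell^*\,|\,\text{layers below }\ell)\big].
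\]
Fix $\ell$ and the lower layers. Write $G=G_\ell$, $W=W_\ell$, $\Pi=\Pi_{\ell-1}$ and $\Sigma=P^{-1}X_{\ell-1}X_{\ell-1}^\top$. Then $|G(W)-G(\hat W)|\le\alpha|(W-\hat W)\Sigma^{1/2}|$, with $\alpha=Cm^{-1/2}$ if $\ell\le L$ and $\alpha=1$ if $\ell=L+1$. Consequently
\begin{equation}\label{factor}
\nabla G=A\,\Sigma^{1/2}\qquad\text{with}\quad|A|\le\alpha.
\end{equation}
Let $T_k=\E\nabla^kG$ be the Hermite coefficients of $G$, the derivatives being understood as distributions. They are symmetric tensors, and the conditional covariance equals $\sum_{k\ge1}\rho^k\langle T_k,T_k^*\rangle/k!$.

\medskip\noindent\textbf{Step 4: Degrees $k\ge2$.}
For a matrix $M$, let $M_{(j)}$ denote right multiplication by $M$ in the $j$-th slot of a tensor. By~\eqref{factor} and Parseval's identity for $A$,
\[
T_k=\Sigma^{1/2}_{(1)}A_k,\qquad\sum_{k\ge1}\frac{|A_k|^2}{(k-1)!}\le\alpha^2 .
\]
By symmetry, the factor $\Sigma^{1/2}$ can be placed in any slot. In particular $\Pi_{(j)}T_k=T_k$ for every $j$. For $k\ge2$ we use different slots for the two networks:
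\[
T_k=\Sigma^{1/2}_{(1)}\Pi_{(2)}A_k,\qquad T_k^*=\Pi^*_{(1)}(\Sigma^*)^{1/2}_{(2)}\tilde A_k^*,\qquad|\tilde A_k^*|=|A_k^*|.
\]
It follows that
\[
\sum_{k\ge2}\frac{\rho^k}{k!}|\langle T_k,T_k^*\rangle|\le\rho^2\alpha^2\,|\Pi^*\Sigma^{1/2}|\,|\Pi(\Sigma^*)^{1/2}|.
\]
Now $|\Pi(\Sigma^*)^{1/2}|=|\Pi X_{\ell-1}^*|_P$, and the pair $(\theta,\theta^*)$ is exchangeable. The right-hand side thus has expectation at most $\alpha^2\rho^2q_{\ell-1}$. By~\eqref{overlap}, the sum over all layers is at most
\[
\frac Cm\sum_{\ell<L}\rho^2q_\ell+\rho^2q_L\le\frac{C\Lambda}t.
\]

\medskip\noindent\textbf{Step 5: Degree one.}
For $\ell=L+1$ we have $T_1=0$, because $\Phi$ is even. For $\ell\le L$ we show that $G$ is almost even in each row of $W$.

For $X\in\R^{m\times P}$, let
\[
\lambda(X)=\sup_{c\in\R^P}\frac{(Xc)_1^2}{|Xc|^2}\qquad(\text{with }0/0=0).
\]
This is the $(1,1)$ entry of the projection on the column span of $X$. As a supremum of quasiconvex functions, it is quasiconvex in the first row of $X$. If $X$ and $\hat X$ differ only in that row, then
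\begin{equation}\label{lev}
|u_\ell(X)-u_\ell(\hat X)|\le C\big(\lambda(X)+\lambda(\hat X)\big)^{1/2}|X-\hat X|_P.
\end{equation}
Indeed, by Gaussian mollification we may assume that $u_\ell$ is smooth. Every reflection that fixes $X$ also fixes $\nabla u_\ell(X)$, so the columns of the gradient lie in the column span of $X$. Integrating along the segment from $X$ to $\hat X$ gives~\eqref{lev}.

Let $r$ be the first row of $W$, and let $W^-$ be obtained by changing its sign. Apply~\eqref{lev} to $X=X_\ell$ and to the matrix $\hat X$ in which the first neuron uses $o-e$ in place of $o+e$. Up to the sign of its first row, $\hat X$ is the feature matrix produced by $W^-$. Hence $u_\ell(\hat X)=G(W^-)$, and $\lambda(\hat X)$ has the same law as $\lambda(X)$. The rows of $X$ are exchangeable, so $\E\lambda(X)\le P/m$. Also $|X-\hat X|_P\le2K(mL)^{-1/2}|r\Sigma^{1/2}|$. For every unit vector $v$, the Cauchy--Schwarz inequality now yields
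\[
\big|\E[G\,(r\cdot v)]\big|=\tfrac12\big|\E[(G(W)-G(W^-))(r\cdot v)]\big|\le\frac C{\sqrt{mL}}\sqrt{\frac Pm}\sqrt{\tr\Sigma}.
\]
Since $T_1=\E[GW]$, summing over the rows gives $|T_1|^2\le CP\tr\Sigma/(mL)$. The terms of degree one therefore contribute at most $C\rho P/m\le CPL/(mt)$ in total.
\end{proof}

For functions of the risk, subsampling removes the dependence on $P$.

\begin{cor}\label{cor:noise}
If $L\le\tau m$ and $F=\Psi(\sqrt R)$ with $\Lip(\Psi)\le1$, then $\Var(Q_tF)\le C(K,\tau)\,t^{-1/3}$ for $t\ge1$.
\end{cor}

\begin{proof}
Let $R_0$ be the risk on $P_0$ samples drawn uniformly with replacement. By Lemma~\ref{lem:basic}(iv), $\E|R-R_0|\le CP_0^{-1/2}$. Hence $\|\sqrt R-\sqrt{R_0}\|^2\le CP_0^{-1/2}$ for some draw. Applying Proposition~\ref{prop:noise} at time $2t$ to $\Psi(\sqrt{R_0})$, we get $\Var(Q_tF)\le C(P_0/t+P_0^{-1/2})$. Take $P_0=\lceil t^{2/3}\rceil$.
\end{proof}

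\section{Proof of the main result}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p=d\pi/d\gamma=e^{-H}/Z$. By reversibility, $d\mu_t/d\pi=S_t(1/p)$.

\medskip\noindent\textbf{Step 1: Bounded losses.}
If $\cL\le K$, then $e^{-\beta K}\le p\le e^{\beta K}$. With $g=1/p-1$ we have $\chi^2(\mu_s|\pi)=\int g\,S_{2s}g\,d\pi$, which is nonincreasing in $s$. The variational formula for the resolvent reads
\[
2\int_0^\infty e^{-2s/t}\chi^2(\mu_s|\pi)\,ds=\sup_u\int\Big[2(1-p)u-p\Big(\frac{u^2}t+|Du|^2\Big)\Big]d\gamma.
\]
Removing the weight $p$ from the quadratic terms changes the supremum by a factor at most $e^{\beta K}$. By monotonicity, the left-hand side is comparable to $\int_0^t\chi^2(\mu_s|\pi)\,ds$. Thus, with constants depending only on $\beta K$,
\begin{equation}\label{res}
\int_0^t\chi^2(\mu_s|\pi)\,ds\asymp\int_0^\infty e^{-s/t}\Cov_\gamma(p,Q_sp)\,ds.
\end{equation}
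The density $p$ is a bounded Lipschitz function of $\sqrt R$. By Proposition~\ref{prop:noise}, the covariance is at most $C\min(1,\Lambda/s)$. This proves (b).

\medskip\noindent\textbf{Step 2: General losses.}
Here constants depend only on $K,\beta,\tau$ and on any subscript. Lemma~\ref{lem:basic} gives $\|\sqrt H\|^2+\cE(\sqrt H)\le C$.

Fix $M\ge1$, and let $g$ be $Ze^{H\wedge M}$ minus its $\pi$-mean. The function $Ze^{H\wedge M}$ is within $\gamma(H>M)\le C/M$ of $1/p$ in $L^1(\pi)$. Therefore
\[
\TV(\mu_t,\pi)\le\frac CM+\Big(\int Gu\,d\gamma\Big)^{1/2},\qquad G=pg,\quad u=S_{2t}g.
\]
We have $|u|\le e^M$ and $\cE_\pi(u)\le e^{2M}/t$. The function $G=e^{-(H-M)_+}-\pi(e^{H\wedge M})e^{-H}$ has $\gamma$-mean zero. As a function of $\sqrt R$, it is bounded and Lipschitz with constant $C_M$.

For $A\ge1$ let $\zeta=(1-\sqrt H/A)_+$ and $v=\zeta u$. Then $\|1-\zeta\|^2+\cE(\zeta)\le C/A^2$ and $\zeta^2\le e^{A^2}p$. Hence $\cE(v)\le C_M(e^{A^2}/t+A^{-2})$. For $s\ge1$, Corollary~\ref{cor:noise} and~\eqref{spec} give
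\begin{align*}
\int Gu\,d\gamma&=\int\big[G(1-\zeta)u+v\,Q_sG+G(v-Q_sv)\big]d\gamma\\
&\le C_M\Big(s^{-1/6}+\frac{\sqrt s}A+e^{A^2/2}\sqrt{\frac st}\Big).
\end{align*}
Letting $t$, $A$, $s$ and $M$ tend to infinity, in this order, proves (a).

\medskip\noindent\textbf{Step 3: The lower bound.}
The shaped ReLU is positively homogeneous. Hence $|h_\ell|^2=Y_1\cdots Y_\ell$ with i.i.d.\ factors, and $f/|h_L|$ is an independent standard Gaussian. The factors have mean $1+O(1/L)$, variance comparable to $1/L$, and centered fourth moment $O(1/L^2)$.

Put $G=1-p$ and $U=|h_\ell|^2-\E|h_\ell|^2$. We claim that, for $1\le\ell\le L$,
\begin{equation}\label{test}
\|U\|^2\le C\ell/L,\qquad\cE(U)\le C(\ell/L)^2,\qquad\E[GU]\ge c\,\ell/L.
\end{equation}
The first bound follows from independence. For the second, $\cE(U)=4\E J_\ell^2$ with $J_\ell=h_\ell\cdot\dot h_\ell$. Given the lower layers, $J_\ell$ has mean $(\E Y_1)J_{\ell-1}$ and variance at most $\frac Cm|h_{\ell-1}|^2(|\dot h_{\ell-1}|^2+|h_{\ell-1}|^2/L)$. By Lemma~\ref{lem:grad}(i) this variance has expectation at most $C\ell/L^2$, and we sum over the layers.

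For the third bound, decompose $U$ into martingale increments:
\[
\E[GU]=\sum_{j\le\ell}(\E Y_1)^{\ell-j}\,\E\big[|h_{j-1}|^2\Cov_j(G,Y_j)\big],
\]
where $\Cov_j$ integrates over $Y_j$ only. As a function of $f^2$, $G$ is increasing, and its derivative is bounded below on compact sets. Writing the covariance with two independent copies of $Y_j$ shows that it is nonnegative. It also shows that it is at least $c/L$ when $f^2/Y_j$ lies in a fixed compact subset of $(0,\infty)$. Lemma~\ref{lem:grad}(ii) completes the proof of~\eqref{test}.

Let $\nu(\lambda)$ be the squared norm of the projection of $G$ on polynomials of degree at most $\lambda L$. Let $G_\ell=\E[G|W_1,\dots,W_\ell]$. By~\eqref{factor} and the Gaussian Poincar\'e inequality, $\|G_\ell\|^2\le C\ell/L$. Split $U$ at degree $A\ell$. Both parts depend only on the first $\ell$ layers, so
\[
c\,\ell/L\le\nu(A\ell/L)^{1/2}\|U\|+\|G_\ell\|\Big(\frac{\cE(U)}{A\ell/L}\Big)^{1/2}.
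\]
For a large fixed $A$ the last term is at most half of the left-hand side. We deduce that $\nu(\lambda)\ge c\lambda$ for $A/L\le\lambda\le A$. The right-hand side of~\eqref{res} equals $\int_0^\infty\nu(\lambda)(\lambda+1/t)^{-2}d\lambda$. For $2\le t\le L$, this is at least $c\int_{A/t}^Ad\lambda/\lambda=c\log t$, which proves (c).
\end{proof}

\section{The proportional limit}\label{sec:limit}

In this section and the next we assume~\eqref{B}.

\subsection{Approximations that are uniform in the size}

\begin{prop}\label{prop:approx}
Fix $t_0,\tau<\infty$. Let $e_{\rm gd}$ and $e_{\rm sel}$ be the total variation distances between the law of $(\theta_{\kappa\eta})_{\kappa\eta\le t_0}$ and the laws of the iterates of~\eqref{gd} and of the selection scheme, respectively. Uniformly in $m\ge L/\tau$, $d$, $P$ and the data,
\[
\lim_{\eta\to0}\limsup_{L\to\infty}e_{\rm gd}=0,\qquad
\lim_{\delta\to0}\limsup_{\eta\to0}\limsup_{N\to\infty}\limsup_{L\to\infty}e_{\rm sel}=0.
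\]
\end{prop}

\begin{proof}
We proceed in three steps.

\medskip\noindent\textbf{Step 1: Preliminaries.}
Let $b=DH=\frac\beta P\sum_a\cL'(f(x_a),y_a)Df(x_a)$. By Lemmas~\ref{lem:basic} and~\ref{lem:grad} and H\"older's inequality, each of the functions $u=b$, $u=w$ and $u=Dw=-\frac12e^{-H/2}b$ has bounded moments and satisfies
\begin{equation}\label{cont}
\lim_{s\to0}\limsup_{L\to\infty}\|u-Q_su\|=0.
\end{equation}

We condition all processes on $H(\theta_0)\le M$, at a cost $C/M$ in total variation, and let $M\to\infty$ last. For large $M$ the initial law is then at most $2e^MZ\pi$. Hence
\begin{equation}\label{dom}
\mathrm{Law}\big((\theta_t)_t\big)\le2e^MZ\,\PP_\pi,\qquad\mathrm{Law}(\theta_t)\le2e^M\gamma,
\end{equation}
where $\PP_\pi$ is the law of the stationary solution of~\eqref{lang}.

Suppose that a second process has the same initial law and noise, and that its drift differs from that of~\eqref{lang} by $L^{-1/2}r_t$. By Girsanov's theorem and Pinsker's inequality, the squared total variation distance on $[0,t_0]$ is at most $\E\int_0^{t_0}|r_t|^2dt$. The expectation here is along~\eqref{lang}.

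\medskip\noindent\textbf{Step 2: Noisy gradient descent.}
The recursion~\eqref{gd} is obtained from~\eqref{lang} by freezing $\nabla H$ on each interval $[\kappa\eta,(\kappa+1)\eta]$. Thus $r_t=b(\theta_t)-b(\theta_{\kappa\eta})$. Using~\eqref{dom}, \eqref{spec} and $Z\cE_\pi\le\cE$, we have for every $s>0$
\[
\E|r_t|^2\le C_M\Big(\|b-Q_sb\|^2+\frac\eta s\|b\|^2\Big).
\]
Take $s=\sqrt\eta$ and apply~\eqref{cont}.

\medskip\noindent\textbf{Step 3: The selection scheme.}
The empirical mean of $w$ over the $N$ children has standard deviation at most $N^{-1/2}$, and $w\ge\delta$. So one step of the scheme is within $1/(\delta\sqrt N)$, in total variation, of the kernel
\[
Q_\eta(\theta,d\hat\theta)\,w(\hat\theta)/Q_\eta w(\theta).
\]
By Doob's transform, this is the time-$\eta$ transition of the Ornstein--Uhlenbeck process with the extra drift $2L^{-1/2}D\log Q_sw$. Here $s\le\eta$ is the time left in the current step. Therefore
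\[
r_t=(b+2D\log w)(\theta_t)+2(D\log Q_sw-D\log w)(\theta_t).
\]
The first function is $\delta b/w$. It tends to zero in $L^2(\gamma)$ as $\delta\to0$, uniformly in the size, because $H$ is tight and $b$ has bounded moments. For fixed $\delta$, the second tends to zero in $L^2(\gamma)$ as $L\to\infty$ and then $\eta\to0$. This follows from~\eqref{cont} and $DQ_sw=e^{-s/L}Q_sDw$. We conclude by~\eqref{dom}.
\end{proof}

\subsection{The limit field}
The following adapts the diffusion approximation of~\cite{LNR}.

\begin{prop}\label{prop:field}
For $\eps>0$, equation~\eqref{sde} has a unique solution, and it stays positive definite. The law of $V(1)$ converges as $\eps\downarrow0$. If $L\to\infty$ and $L/m\to\tau$, the Gram matrix of the last hidden layers and the outputs on the tree converge jointly in law to the limit field.
\end{prop}

\begin{proof}
The coefficients are smooth on the open cone. There is no explosion, because $\tr\mathsf b(V)\le C\tr V$.

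Let $\Gamma_{ij}$ be the length of the common part of the paths from the root to $v_i$ and $v_j$. Then $\Gamma\succeq0$ and $\Delta_{ij}=\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij}$. Gaussian integration by parts gives
\[
\mathsf b(V)=2\,\Gamma\circ V+\Psi(V)+EV+VE,\qquad\Psi(V):=\E[\psi_e(z)\psi_e(z)^\top].
\]
Here $\circ$ is the entrywise product, and $E$ is diagonal with the bounded entries $\E\psi_o'(z_i)-\Gamma_{ii}$. The first two terms are positive semidefinite. By It\^o's formula, for a large constant $C$ the process
\begin{equation}\label{logdet}
\Xi(s)=\log\det V(s)-\sqrt{2\tau}\tr\mathsf B(s)+Cs
\end{equation}
is absolutely continuous, with $\Xi'\ge\tr(V^{-1}\Psi(V))\ge0$. Thus $V$ does not reach the boundary of the cone.

Replace each $\mathsf x_i$ by $(\mathsf x_i,\sqrt\eps\,\mathsf e_i)\in\R^{d+n}$, where $(\mathsf e_i)$ is the canonical basis of $\R^n$. The Gram matrices of the successive layers form a Markov chain started at $V(0)$. Given the current matrix $V$, the next one is the average of $m$ independent copies of $\phi(z)\phi(z)^\top$, where $z$ is centered Gaussian with covariance $(e^{-\Delta_{ij}/L}V_{ij})_{ij}$.

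By parity, $L$ times the mean increment converges to $\mathsf b(V)$. Also, $L$ times the covariance of the increment converges to $\tau(V_{ik}V_{jl}+V_{il}V_{jk})$, and the fourth moments are $O(L^{-2})$. All these statements are locally uniform in $V$. By~\cite[Ch.~7, Cor.~4.2]{EK}, localized to compact subsets of the open cone, the chain converges to~\eqref{sde}.

By Lemma~\ref{lem:basic}(i), the change of inputs alters the last Gram matrix by at most $C\sqrt\eps$ in $L^1$, uniformly in $m,L$. The limits in $\eps$ and in $L$ therefore exist and commute. Finally, the outputs are conditionally centered Gaussian with covariance $(e^{-\Delta_{ij}/L}V_{ij})_{ij}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Fix $\delta,\eta,N$ and a time horizon. Given the tree, the probability of each path of the selection scheme is a bounded continuous function of finitely many outputs. By Proposition~\ref{prop:field}, the values of $\cO$ along the scheme converge in law to those on the limit field.

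By~\eqref{dom}, \eqref{spec} and Lemma~\ref{lem:basic}(ii), $\cO(\theta_{t+s})-\cO(\theta_t)\to0$ in probability as $s\to0$, uniformly in $t$ and $L$. We may thus round times to multiples of $\eta$. Proposition~\ref{prop:approx} now shows that each finite-dimensional distribution of $\cO(\theta_t)$ is a Cauchy sequence for $\BL$, and that its limit is the stated one.

The same equicontinuity makes the convergence uniform on bounded time intervals. Since $e^{-H}$ is a bounded continuous function of the outputs, the law of $\cO$ under $\pi$ converges to $\pi^\infty_\beta$. By Theorem~\ref{thm:main}(a) and lower semicontinuity, $\TV(\mathrm{Law}(\cO_t^\infty),\pi_\beta^\infty)\le\omega(t)$. Together with Theorem~\ref{thm:main}(a) for the finite networks, this gives uniformity for large times.
\end{proof}

\section{Properties of the limit dynamics}\label{sec:prop}

\subsection{Nondegeneracy of the kernel}

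\begin{lem}\label{lem:det}
Under the assumptions of Theorem~\ref{thm:select}, $\int(\det V_{\rm tr})^{-1}d\gamma^\infty<\infty$. If $\tau>0$, then $V_{\rm tr}$ has a density under $\gamma^\infty$.
\end{lem}

\begin{proof}
Consider~\eqref{sde} for the training inputs at a single vertex. Let $V_0=(x_a\cdot x_b)_{ab}$ and $\bar B=\sqrt{2\tau}\sup_{s\le1}|\tr\mathsf B(s)|$. If $V_0\succ0$, then~\eqref{logdet} gives $\det V(s)\ge ce^{-\bar B}$ on $[0,1]$.

In the other case we first check that $\Psi(V_0)\succ0$. Suppose that $\sum_bc_b\psi_e(v\cdot x_b)=0$ for all $v\in\R^d$, with some $c_a\ne0$. For each $b\ne a$, choose $v_b\perp x_b$ with $v_b\cdot x_a=1$. Taking finite differences along all these directions shows that the differences of $\psi_e$ of order $P-1$ vanish. So $\psi_e$ is a polynomial. Being Lipschitz, even and zero at the origin, it vanishes identically, a contradiction.

Thus $\Psi\succeq cI$ in a bounded neighborhood of $V_0$. Let $\varsigma$ be the minimum of $1/2$ and the exit time from this neighborhood. The coefficients of~\eqref{sde} are bounded there, so all negative moments of $\varsigma$ are bounded uniformly for small $\eps$. On $[0,\varsigma]$,
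\[
\Xi'\ge c\tr V^{-1}\ge c(\det V)^{-1/P}\ge c\,e^{-(\Xi+\bar B)/P}.
\]
Integrating gives $e^{\Xi(\varsigma)/P}\ge c\,\varsigma\,e^{-\bar B/P}$. Since $\Xi$ is nondecreasing,
\[
\det V(s)\ge c\,\varsigma^Pe^{-2\bar B}\qquad\text{for}\quad1/2\le s\le1.
\]

In both cases the first claim follows by letting $\eps\downarrow0$. These bounds also show that $V(1/2)$ is tight in the open cone. By the Markov and Feller properties, the limit law of $V(1)$ is a mixture of transition laws of~\eqref{sde} started inside the cone. For $\tau>0$ the diffusion is elliptic there and has smooth coefficients, so these laws have densities.
\end{proof}

\subsection{Global convergence and selection principle}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Let $\sigma^2=P/\beta$. Under $\pi_\beta^\infty$, the kernel has its initial law reweighted by
\[
n_\sigma(V)=\det(V_{\rm tr}+\sigma^2I)^{-1/2}e^{-J_\sigma/2},\qquad J_\sigma=y^\top(V_{\rm tr}+\sigma^2I)^{-1}y.
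\]
Given $V$, the predictor is $\mathcal N(0,V)$ conditioned on observing $y$ with Gaussian noise of variance $\sigma^2$. In particular,
\[
\E\Big[\sum_a|f(x_a)-y_a|^2\,\Big|\,V\Big]\le\sigma^2(P+J_\sigma).
\]
We have $(1+J_\sigma)n_\sigma\le C(\det V_{\rm tr})^{-1/2}$, which is integrable by Lemma~\ref{lem:det}. Hence $\int n_\sigma\,d\gamma^\infty$ is continuous and positive for $\sigma\in[0,1]$, and (a) follows.

As $\sigma\to0$, $n_\sigma\to n_0$ in $L^1(\gamma^\infty)$ by dominated convergence. The conditional Gaussian laws converge because $V_{\rm tr}\succ0$ almost surely. This proves (b).

If $\tau=0$, equation~\eqref{sde} is deterministic and the reweighting has no effect. If $\tau>0$, then $V_{\rm tr}$ has a density. The function $n_\sigma$ is analytic and nonconstant on the cone, so its level sets are negligible. It is therefore not almost surely constant, and (c) follows.
\end{proof}

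\end{document}
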